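\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\textsc{\Large\textbf{The Chv\'atal closures of the fractional set covering polyhedron of circulant matrices}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine the first Chv\'atal closure of the fractional set covering polyhedron of every circulant matrix. Tolomei and Torres conjectured that generalized minor inequalities, with the boolean and rank constraints, describe it. We prove this and identify exactly which of them are needed: they come from minors $C_{n'}^{k'}$ with $n'\equiv\pm1\pmod{k'}$, and each defines a facet of the integer hull. The closure can be separated with $O(n^2)$ operations. Both the description and the algorithm extend to all circular matrices. The main tool is a min-max formula, which also reduces every higher closure to a recursion that depends on the matrix only through its fractional covering number.
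\end{abstract}

\section{Introduction}

For a $0,1$ matrix $A$ with $n$ columns and a cost vector $c$, the \emph{set covering problem} asks for
$$\min\{c^Tx : Ax\ge\one,\ x\in\{0,1\}^n\}.$$
The convex hull $Q^*(A)$ of its solutions is the \emph{set covering polyhedron}, and the usual starting point for computing it is the relaxation
$$Q(A):=\{x\in[0,1]^n : Ax\ge\one\}.$$
If $c$ is integral and has minimum $\delta$ over a rational polyhedron $R$, then $c^Tx\ge\ceil\delta$ is a \emph{Chv\'atal--Gomory cut}. These cuts define a rational polyhedron $R'$, the \emph{first Chv\'atal closure}. The iterated closures $R^{(s)}$ reach the integer hull after finitely many rounds \cite{Sch80}.

For the circulant matrices $C_n^k$, inequalities associated with circulant minors were studied by Argiroffo and Bianchi \cite{AB09} and by Bianchi, Nasini and Tolomei \cite{BNTa}. With the boolean and rank constraints, they describe $Q^*(C_n^k)$ when $k=3$ \cite{Mah} and when $n\in\{2k,3k\}$ \cite{BNTb}. Tolomei and Torres \cite{TT} showed that every minor $C_{n'}^{k'}$, with its associated set of columns $W$, yields the \emph{generalized minor inequalities}
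\begin{equation}\label{gm}
(r+1)\sum_{j\in W}x_j+r\sum_{j\notin W}x_j\ge\ceil{\frac{rn'}{k'}},\qquad 1\le r\le k'-1,
\end{equation}
valid for $Q'(C_n^k)$. They conjectured that adding these to the boolean and rank constraints gives $Q'(C_n^k)$. They also separated \eqref{gm} in polynomial time when $k'=k-1$, and left the other minors open.

Later work settled the integer hull. Following the treatment of the packing case by Eisenbrand et al.~\cite{EOSV}, Bianchi, Nasini, Tolomei and Torres \cite{BNTT} (see also \cite{Tor}) described $Q^*(A)$ for every circular matrix $A$. Their description uses the row family inequalities of \cite{AB10}, which they obtain as split cuts. It does not say which points survive one round of Chv\'atal--Gomory cuts, and we know of no earlier proof of the conjecture.

We prove the conjecture in a stronger form. Apart from the rank constraint, the only inequalities \eqref{gm} needed for $Q'(C_n^k)$ are those with
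$$r=1,\quad n'\equiv1\ (\mathrm{mod}\ k'),\quad \floor{n'/k'}\ge n/k,$$
and those with
$$r=k'-1,\quad n'\equiv-1\ (\mathrm{mod}\ k'),\quad \floor{n'/k'}> n/k.$$
Each of them defines a facet of $Q^*(C_n^k)$, so none can be dropped (Theorem~\ref{main}). We deduce that $Q'(C_n^k)=Q^*(C_n^k)$ exactly when $6n<(k+1)(5\floor{n/k}+7)$. For an arbitrary circular matrix, we describe the first closure, separate it with $O(n^2)$ operations, and find the form of the inequalities for all later closures.

Section~\ref{prelim} fixes the terminology, and Section~\ref{minmax} proves the min-max formula on which the rest depends. The first closure is computed in Section~\ref{first} and separated in Section~\ref{sep}. Section~\ref{higher} treats the higher closures, and Section~\ref{concl} lists some open questions.

\section{Notation, definitions and preliminary results}\label{prelim}

Columns are indexed by $[n]=\{1,\dots,n\}$, with addition modulo $n$. We write $\chi^S$ for the incidence vector of $S$, $e^j:=\chi^{\{j\}}$, $x(S):=\sum_{j\in S}x_j$ and $\alpha^+:=\max\{\alpha,0\}$. Vectors in $\R^n$ are extended periodically to $\Z$. The interval of integers $(v,w]$ is empty if $w\le v$.

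Throughout, $A$ is \emph{circular}: each row is the incidence vector of a nonempty proper circular interval of $[n]$. We assume that no row contains another, which does not affect the polyhedra. The matrix $C_n^k$, with $2\le k\le n-2$, has all the intervals of size $k$ as rows.

It is convenient to work with $P:=\{x\in\R^n_+: Ax\ge\one\}$ and its integer hull $P^*$. The constraints defining $P$ or $Q(A)$ are called \emph{boolean}. Let $\tau^*:=\min\{\one^Tx:x\in P\}\ge1$. The \emph{rank constraint} is $\one^Tx\ge\ceil{\tau^*}$. For $C_n^k$ we have $\tau^*=n/k$, and the rank constraint defines a facet of $Q^*(C_n^k)$ if and only if $k$ does not divide $n$ \cite{Sa}.

A \emph{family} $F$ is a multiset of rows, and $d_F(j)$ is the number of its members that contain $j$. For an integer $p\ge0$, let $\omega(F,p)$ be the vector with entries $(d_F(j)-p)^+$. If $|F|=t$, summing the rows in $F$ gives
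\begin{equation}\label{basic}
\omega(F,p)^Ty\ge(t-p\,\one^Ty)^+\qquad\text{for all }y\in P.
\end{equation}
For an integer $1\le r<p$, the function $(t-p\zeta)^++r\zeta$ has minimum $rt/p$. Hence
\begin{equation}\label{G}
\omega(F,p)^Tx+r\,\one^Tx\ge\ceil{rt/p}
\end{equation}
is valid for $P'$.

Now suppose that $t=\beta p+a$ with $\beta\in\Z$ and $0<a<p$, and put $\bar a:=p-a$. Consider
\begin{equation}\label{R}
\omega(F,p)^Tx+a\,\one^Tx\ge a(\beta+1).
\end{equation}
When $d_F\le p+1$, this is a row family inequality \cite{AB10,BNTT}. By \eqref{basic}, its slack at a point $y\in P$ with $\one^Ty=\zeta$ is at least
\begin{equation}\label{slack}
f_{t,p}(\zeta):=\max\{\bar a(\beta-\zeta),\ a(\zeta-\beta-1)\}.
\end{equation}
This function is nonnegative on $\Z$, so \eqref{R} is valid for $P^*$.

We call a fraction $t/p$ with $p\ge2$ \emph{near-integral} if $t\equiv\pm1\pmod p$. In that case $\ceil{at/p}=a(\beta+1)$, so \eqref{R} coincides with \eqref{G} for $r=a$ and is valid for $P'$. Related rank bounds in the packing case appear in \cite{PW}.

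The \emph{minor} $C_n^k/N$ is obtained by deleting the columns in $N$ and keeping one copy of each inclusionwise minimal row. Let $B:=[n]\setminus N$ have $t$ elements, and list the integers with residue in $B$ as $\dots<b_0<b_1<\cdots$. For $2\le p\le t-2$, the minor is isomorphic to $C_t^p$ if and only if
\begin{equation}\label{minor}
b_{i+p}\le b_i+k<b_{i+p+1}\qquad\text{for all }i.
\end{equation}
Indeed, the left inequalities say that every row contains at least $p$ elements of $B$. Given them, the right ones say that any $p$ consecutive elements of $B$ form the trace of some row. See \cite{Ag,BNTT2} for characterizations by circuits.

For such a minor, let $F$ consist of the $t$ rows $(b,b+k]$ with $b\in B$. Then $d_F(j)=|B\cap\{j-k,\dots,j-1\}|\in\{p,p+1\}$, and we define
$$W:=\{j: d_F(j)=p+1\}.$$
Thus $\omega(F,p)=\chi^W$, $|W|=tk-pn$ and $W\cap B=\emptyset$. For this family, \eqref{G} is \eqref{gm} with $(n',k')=(t,p)$.

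\begin{remark}
In \cite{BNTa,TT}, the set $W$ is introduced as $\{j\in N: j-k-1\in N\}$, and the proofs use it as the set of columns with $d_F(j)=k'+1$. We take the latter property as the definition, and the conjecture is understood in this sense. The former set always contains $W$, but it can be larger. For example, $b_i=\floor{22i/5}$ defines a minor $C_5^2$ of $C_{22}^{11}$ with $|W|=11$, while that set has at least $12$ elements.
\end{remark}

The next lemma allows us to ignore the bounds $x\le\one$.

\begin{lemma}\label{box}
For all $s\ge0$, we have $Q^{(s)}(A)=P^{(s)}\cap[0,1]^n$ and $P^{(s)}=Q^{(s)}(A)+\R^n_+$. Consequently, the same relations hold for the integer hulls.
\end{lemma}

\begin{proof}
The case $s=0$ is clear. Assume both equalities for $s$. The cuts for $P^{(s)}$ come from vectors $c\in\Z^n_+$, whose minimum $\delta(c)$ over $P^{(s)}$ is attained in $Q^{(s)}(A)$. An arbitrary $c\in\Z^n$ has minimum $\delta(c^+)+\sum_{c_j<0}c_j$ over $Q^{(s)}(A)$. Its cut therefore follows from the cut for $c^+$ and $x\le\one$. This gives the first equality for $s+1$.

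For the second, let $x\in P^{(s+1)}$, $J:=\{j:x_j>1\}$ and $\hat x_j:=\min\{x_j,1\}$. Given $c\in\Z^n_+$, obtain $\hat c$ by setting the entries in $J$ to zero. Then $\delta(c)\le\delta(\hat c)+c(J)$, and so $c^T\hat x=\hat c^Tx+c(J)\ge\ceil{\delta(c)}$. Hence $\hat x\in Q^{(s+1)}(A)$. The reverse inclusion holds because all cuts for $P^{(s)}$ have nonnegative coefficients.
\end{proof}

For $c\in\Z^n_+$ and $\zeta\ge\tau^*$, let
$$g_c(\zeta):=\min\{c^Tx:x\in P,\ \one^Tx=\zeta\}.$$
We study this function through the change of variables of Bartholdi, Orlin and Ratliff \cite{BOR}, which is also the basis of \cite{BNTT,EOSV}.

\begin{lemma}\label{value}
Let $r_0:=\min_jc_j$. There is a finite list of pairs of coprime integers $t_l\ge1$, $p_l\ge0$, possibly with repetitions, such that
\begin{equation}\label{gc}
g_c(\zeta)=r_0\zeta+\sum_l(t_l-p_l\zeta)^+\qquad\text{for all }\zeta\ge\tau^*.
\end{equation}
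If $\zeta$ is an integer, the minimum $g_c(\zeta)$ is attained at an integral point.
\end{lemma}

\begin{proof}
Put $\xi_j:=x_1+\dots+x_j$, so that $\xi_0=0$ and $\xi_n=\zeta$. Each constraint bounds a difference $\xi_j-\xi_i$ from below by $0$, $1$ or $1-\zeta$. In the variables $\xi_1,\dots,\xi_{n-1}$ the constraint matrix is totally unimodular, which proves the last claim. The dual polyhedron is integral and independent of $\zeta$. Hence $g_c$ is a maximum of finitely many affine functions with integer coefficients.

Since $r_0\zeta\le g_c(\zeta)\le g_c(\tau^*)+r_0(\zeta-\tau^*)$, the last piece of $g_c$ is $r_0\zeta+\alpha$ with $\alpha\in\Z_+$. We represent $\alpha$ by $\alpha$ copies of the pair $(1,0)$. At a breakpoint $t/p$ in lowest terms, the left piece minus the right piece is $\kappa(t-p\zeta)$ for a positive integer $\kappa$. We add $\kappa$ copies of $(t,p)$ for it.
\end{proof}

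\section{A min-max formula for families of rows}\label{minmax}

For $x\in\R^n_+$ and integers $t\ge1$, $p\ge0$, define
$$u_{t,p}(x):=\min\{\omega(F,p)^Tx : |F|=t\}.$$
A \emph{decomposition} of $x$ is a finite sum $x=x^0+\sum_i\nu_iy^i$ with $x^0\ge0$, $\nu_i>0$ and $y^i\in P$. Writing $z_i:=\one^Ty^i$, we get from \eqref{basic} that
\begin{equation}\label{weak}
u_{t,p}(x)\ge\sum_i\nu_i(t-pz_i)^+.
\end{equation}
We shall find one decomposition that gives equality for all $(t,p)$ at once. This is analogous to Schrijver's decomposition of an Eulerian graph on a surface into curves that attain all minimum crossing numbers simultaneously \cite{Sch91}. We do not use that theorem. Our proof relies on the greedy map familiar from algorithms on circular arcs (see, e.g., \cite{HT}).

A \emph{lifted row} is an interval of $\Z$ that reduces bijectively to a row modulo $n$. For $v\in\Z$, let $\rho(v)$ be the least $w$ such that $(v,w]$ contains a lifted row. The map $\rho$ is nondecreasing, and $\rho(v+n)=\rho(v)+n$.

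A \emph{chain of type $(t,p)$} is a sequence of integers $(v_h)_{h\in\Z}$ with $v_{h+t}=v_h+pn$. Its \emph{$x$-cost} is
$$\sum_{h=0}^{t-1}x\bigl((v_{h+1},\rho(v_h)]\bigr).$$
Chains correspond to closed walks in the auxiliary digraph of \cite{BNTT}.

\begin{lemma}\label{chain}
Given a chain of type $(t,p)$, form a family $F$ by choosing a lifted row in $(v_h,\rho(v_h)]$ for each $0\le h<t$. Then $\omega(F,p)^Tx$ is at most the $x$-cost of the chain, for every $x\ge0$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\phi(v):=\floor{(v-j)/n}$. The interval $(v,w]$ contains $(\phi(w)-\phi(v))^+$ integers congruent to $j$. Since $\phi(v_t)-\phi(v_0)=p$,
\begin{equation}\label{tel}
d_F(j)\le\sum_{h=0}^{t-1}\bigl[\phi(\rho(v_h))-\phi(v_h)\bigr]
=p+\sum_{h=0}^{t-1}\bigl[\phi(\rho(v_h))-\phi(v_{h+1})\bigr].
\end{equation}
Thus $(d_F(j)-p)^+$ is at most the coefficient of $x_j$ in the cost.
\end{proof}

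\begin{theorem}\label{dec}
Every $x\in\R^n_+$ has a decomposition with at most $n$ points $y^i$, each of the form $\chi^{B_i}/\bar p_i$ with $\bar p_i$ a positive integer, such that
$$u_{t,p}(x)=\sum_i\nu_i(t-pz_i)^+\qquad\text{for all integers }t\ge1,\ p\ge0.$$
It can be computed with $O(n^2)$ operations. Given $(t,p)$, a chain of this type with $x$-cost $u_{t,p}(x)$ can be computed with $O(n(n+t))$ operations.
\end{theorem}

\begin{proof}
By \eqref{weak} and Lemma~\ref{chain}, it suffices to find a decomposition and, for each $(t,p)$, a chain of cost at most $\sum_i\nu_i(t-pz_i)^+$. We use induction on the size of the support of $x$. Let $S:=\{j\in\Z:x_j>0\}$.

If $S$ misses a lifted row $(v,w]$, take $x^0=x$. The chain with $v_0=\dots=v_{t-1}=v$ has cost zero.

Otherwise, define $\sigma(v):=\max\{j\in S:j\le\rho(v)\}>v$. This map is nondecreasing and induces a map on $[n]$. Let $B$ be a cycle of the induced map, put $\bar t:=|B|$, and list the integers with residue in $B$ as $\dots<b_0<b_1<\cdots$. On these integers $\sigma$ is an increasing bijection, so $\sigma(b_i)=b_{i+\bar p}$ for some $\bar p\ge1$. Let $\iota(v)$ be the index $i$ with $b_i\le v<b_{i+1}$. Then
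\begin{equation}\label{iota}
\iota(\rho(b_i))=i+\bar p,\qquad\text{and hence}\qquad \iota(\rho(v))\ge\iota(v)+\bar p\quad\text{for all }v.
\end{equation}
In particular, every row has at least $\bar p$ elements of $B$, so $\chi^B/\bar p\in P$.

Put $\lambda:=\min_{j\in B}x_j>0$ and $\hat x:=x-\lambda\chi^B$. To the decomposition of $\hat x$ given by induction, add the point $\chi^B/\bar p$ with weight $\lambda\bar p$. For a given $(t,p)$, this adds $\lambda\Delta^+$ to the sum, where $\Delta:=t\bar p-p\bar t$.

If $\Delta\le0$, take $v_h:=b_{h\bar p}$ for $0\le h<t$. Since $v_t=b_{p\bar t}\ge b_{t\bar p}$, we have $v_{h+1}\ge\sigma(v_h)$ for all $h$. The $x$-cost of this chain is zero.

Suppose that $\Delta>0$, and let $(v_h)$ be the chain given by induction for $\hat x$. Define
$$L_h:=\iota(\rho(v_h))-(h+1)\bar p,\qquad M_h:=\max_{g\ge h}L_g,\qquad v'_h:=\max\{v_h,\ b_{M_h+h\bar p}\}.$$
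As $L_{h+t}=L_h-\Delta$, the maximum $M_h$ exists and $M_{h+t}=M_h-\Delta$. It follows that $(v'_h)$ is a chain of type $(t,p)$. By \eqref{iota} we have $\iota(v_h)\le L_h+h\bar p$, and therefore
$$\iota(v'_h)=M_h+h\bar p,\qquad \iota(\rho(v'_h))=M_h+(h+1)\bar p.$$
So $(v'_{h+1},\rho(v'_h)]$ contains exactly $M_h-M_{h+1}$ of the $b_i$. Summing over $h$, the $\chi^B$-cost of $(v'_h)$ is $\Delta$.

It remains to check that the $\hat x$-cost has not increased. Let $j\in S\cap(v'_{h+1},\rho(v'_h)]$. We claim that $j\in(v_{h+1},\rho(v_h)]$. Clearly $j>v_{h+1}$. If $j>\rho(v_h)$, then $v'_h=b_{M_h+h\bar p}$, and
$$b_{M_{h+1}+(h+1)\bar p}\le v'_{h+1}<j\le\sigma(v'_h)=b_{M_h+(h+1)\bar p}.$$
Thus $M_h>M_{h+1}$, which forces $M_h=L_h$. But then $j\le b_{\iota(\rho(v_h))}\le\rho(v_h)$, a contradiction. This proves the claim and the formula.

There are at most $n$ induction steps. Each needs $O(n)$ operations for $\sigma$, $B$ and $\iota$. Updating the chain needs $O(t)$ more, using $M_0=\max_{0\le g<t}L_g$, $M_t=M_0-\Delta$ and $M_h=\max\{L_h,M_{h+1}\}$.
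\end{proof}

From now on, each $x$ comes with a fixed decomposition as in Theorem~\ref{dec}. It lets us bound any cost vector from below by families of rows.

\begin{corollary}\label{dom}
Let $c\in\Z^n_+$, and write $g_c$ as in \eqref{gc}. For every $x\ge0$,
$$c^Tx\ge r_0\one^Tx+\sum_lu_{t_l,p_l}(x).$$
\end{corollary}

\begin{proof}
We have $c^Tx\ge r_0\one^Tx^0+\sum_i\nu_ig_c(z_i)$. Substitute \eqref{gc} and apply Theorem~\ref{dec} to each pair $(t_l,p_l)$.
\end{proof}

\section{Computing the first closure}\label{first}

We first show that the cuts \eqref{G} and the rank constraint imply all the others. We then discard most of them, and finally pass from families to minors. For $x\in P$, we write $z:=\one^Tx$.

\begin{lemma}\label{allG}
Let $x\in P$ satisfy the rank constraint. Suppose that
\begin{equation}\label{Gu}
u_{t,p}(x)+rz\ge\ceil{rt/p}
\end{equation}
for all coprime positive integers $t,p$ and all integers $1\le r<p$. Then $x\in P'$.
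\end{lemma}

\begin{proof}
Let $c\in\Z^n_+$ have minimum $\delta\notin\Z$ over $P$, and let $\theta$ be the smallest minimizer of $g_c$. Let $\alpha+\bar r\zeta$ be the piece of $g_c$ to the right of $\theta$. Then $\delta=\alpha+\bar r\theta$, and $\bar r>0$ because $\delta\notin\Z$. If $\theta=\tau^*$, then
$$c^Tx\ge g_c(z)\ge\alpha+\bar r\ceil{\tau^*}\ge\ceil\delta.$$

Otherwise $\theta=t/p$ is a breakpoint, and the coprime pair $(t,p)$ occurs $\kappa\ge1$ times in \eqref{gc}. The slope to the left of $\theta$ is $\bar r-\kappa p<0$. So $\bar r=qp+r$ with $0\le q<\kappa$ and $0\le r<p$. We have $\delta=\alpha+qt+rt/p$, whence $r\ge1$.

In Corollary~\ref{dom}, bound the terms with $t_l>p_l\theta$ from below by $t_l-p_lz$, using \eqref{basic}. Bound those with $t_l<p_l\theta$ by zero. This gives $c^Tx\ge\alpha+\bar rz+\kappa u_{t,p}(x)$. Bounding $q$ of the remaining $\kappa$ terms by $t-pz$, we get
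$$c^Tx\ge\alpha+qt+rz+u_{t,p}(x)\ge\ceil\delta.$$
Thus $x$ satisfies every cut for $P$.
\end{proof}

For $x\in P$, put $\beta:=\floor z\ge1$, $\mu:=\beta+1-z\in(0,1]$ and
$$U(\theta):=\sum_i\nu_i(\theta-z_i)^+\qquad(\theta>0).$$
Then $u_{t,p}(x)=pU(t/p)$ for $p\ge1$. The function $U$ has two properties that we need.
\begin{enumerate}
\item[(U1)] It is convex and nondecreasing. Moreover, $U(\theta)\ge(\theta-z)^+$, by \eqref{basic} and continuity.
\item[(U2)] The ratio $(U(\theta)+z)/\theta$ is nonincreasing, because $U(\theta)+z=\one^Tx^0+\sum_i\nu_i\max\{\theta,z_i\}$.
\end{enumerate}
By (U1), the set
$$I(x):=\{\theta>0: U(\theta)<\mu(\theta-\beta)\}$$
is an open, possibly empty, subinterval of $(\beta,\beta+1)$. A fraction $t/p\in(\beta,\beta+1)$ lies in $I(x)$ if and only if $x$ violates \eqref{R} for some family of $t$ rows.

Part (i) of the next theorem is the key step. Part (ii) is a form of the description of the integer hull in \cite{BNTT}, and we include its short proof for later use.

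\begin{theorem}\label{crit}
Let $x\in P$ satisfy the rank constraint.
\begin{enumerate}
\item[(i)] $x\in P'$ if and only if $I(x)$ contains no near-integral fraction.
\item[(ii)] $x\in P^*$ if and only if $I(x)$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions are necessary, by the validity of \eqref{R} shown in Section~\ref{prelim}.

(i) We verify \eqref{Gu}. Suppose first that $t/p\notin(\beta,\beta+1)$, so that some integer $m$ lies weakly between $t/p$ and $z$. The function $\psi(\zeta):=(t-p\zeta)^++r\zeta$ is convex and has its minimum at $t/p$. Hence $u_{t,p}(x)+rz\ge\psi(z)\ge\psi(m)\ge\ceil{rt/p}$.

Now let $t=\beta p+a$ with $0<a<p$. Put $\bar a:=p-a$ and $D:=\mu a-u_{t,p}(x)$. Substituting $z=\beta+1-\mu$, inequality \eqref{Gu} becomes
\begin{equation}\label{target}
D\le\mu\floor{\frac{a(p-r)}p}+(1-\mu)\floor{\frac{\bar ar}p}.
\end{equation}
If $a=1$ or $\bar a=1$, then $D\le0$ by hypothesis. So let $a,\bar a\ge2$. We show that
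\begin{equation}\label{two}
D\le\mu\,\frac{a-1}2\qquad\text{and}\qquad D\le(1-\mu)\,\frac{\bar a-1}2.
\end{equation}
The first bound gives \eqref{target} when $r\le p/2$, and the second when $r\ge p/2$.

Take $0<\vartheta_1<a/p<\vartheta_2<1$ such that $\beta+\vartheta_1$ and $\beta+\vartheta_2$ are near-integral. By hypothesis, $U(\beta+\vartheta_i)\ge\mu\vartheta_i$. From (U1) we get
$$D\le\mu E_1,\qquad\text{where }E_1:=a-p\vartheta_1.$$
Let $\theta:=t/p$ and $\theta_2:=\beta+\vartheta_2$. From (U2) and the identity $z-\mu\beta=(1-\mu)(\beta+1)$, we get
$$U(\theta)\ge\frac\theta{\theta_2}(\mu\vartheta_2+z)-z
=\mu(\theta-\beta)-(1-\mu)\frac{\beta+1}{\theta_2}(\theta_2-\theta).$$
Since $\beta\ge1$, it follows that
$$D\le(1-\mu)E_2,\qquad\text{where }E_2:=\frac{2(p\vartheta_2-a)}{1+\vartheta_2}.$$
It remains to choose $\vartheta_1$ and $\vartheta_2$. Recall that $a$ and $\bar a$ are coprime.

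If $a<\bar a$, write $p=qa+m$ with $q\ge2$ and $1\le m<a$. Take $\vartheta_1=1/(q+1)$ and $\vartheta_2=1/q$. As $\bar a\ge a+m\ge2m+1$,
$$E_1=\frac{a-m}{q+1}\le\frac{a-1}2,\qquad E_2=\frac{2m}{q+1}\le\frac{\bar a-1}2.$$
If $a>\bar a$, write $p=q\bar a+m$ with $q\ge2$ and $1\le m<\bar a$. Take $\vartheta_1=1-1/q$ and $\vartheta_2=1-1/(q+1)$. Then
$$E_1=\frac mq\le\frac{a-1}2,\qquad E_2=\frac{2(\bar a-m)}{2q+1}\le\frac{\bar a-1}2.$$
This proves \eqref{two}, and Lemma~\ref{allG} gives $x\in P'$.

(ii) If $I(x)$ is empty, then for all $t,p$ we have
$$u_{t,p}(x)\ge\mu(t-p\beta)^++(1-\mu)(t-p(\beta+1))^+.$$
For $p\beta<t<p(\beta+1)$, this is the hypothesis. In the other cases $(t-p\zeta)^+$ is affine on $[\beta,\beta+1]$, and \eqref{basic} applies. The rank constraint gives $\beta\ge\tau^*$. Corollary~\ref{dom} now yields $c^Tx\ge\mu g_c(\beta)+(1-\mu)g_c(\beta+1)$ for every $c\in\Z^n_+$. By Lemma~\ref{value}, this is at least the minimum of $c$ over $P^*$. Hence $x\in P^*$.
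\end{proof}

We call a fraction in $I(x)$ \emph{simplest} if no fraction in $I(x)$ has a smaller denominator.

\begin{remark}\label{simple}
(a) If $I(x)$ contains near-integral fractions, then one with least denominator among them is simplest. Indeed, if $\beta+1/p$ and $\beta+a/q$ lie in $I(x)$ and $q<p$, then so does $\beta+1/q$, which lies between them. The case of $\beta+1-1/p$ is symmetric.

(b) If $\beta=\tau^*$ and $I(x)\ne\emptyset$, then some fraction $\beta+1/p$ is simplest. Indeed, $U(\beta)=0$ because all $z_i\ge\tau^*$. By convexity, $\beta$ is the left endpoint of $I(x)$.
\end{remark}

\begin{lemma}\label{struct}
Let $x\in P$ satisfy the rank constraint, and let $t/p$ be simplest in $I(x)$. Every family $F$ attaining $u_{t,p}(x)$ has $d_F\le p+1$. If $A=C_n^k$, then some minor isomorphic to $C_t^p$ has $x(W)=u_{t,p}(x)$.
\end{lemma}

\begin{proof}
Note that $t>p\ge2$ and $\gcd(t,p)=1$. No row contains another, so the lifts of the members of $F$ can be listed as $(\ell_i,\ell'_i]$, $i\in\Z$, with both ends nondecreasing and $\ell_{i+t}=\ell_i+n$, $\ell'_{i+t}=\ell'_i+n$. The lifts containing an integer $j$ have $d_F(j)$ consecutive indices. Thus $j\in(\ell_{i+p},\ell'_i]$ for exactly $(d_F(j)-p)^+$ indices $i$, and
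$$u_{t,p}(x)=\sum_{i=1}^tx\bigl((\ell_{i+p},\ell'_i]\bigr).$$
We claim that
\begin{equation}\label{nocross}
\ell'_i<\ell_{i+p+1}\qquad\text{for all }i,
\end{equation}
which implies $d_F\le p+1$.

Suppose that \eqref{nocross} fails for some $i$. Define a permutation $\pi$ of $\Z$ by $\pi(h)=h+p+1$ if $h\equiv i\pmod t$, by $\pi(h)=h+p-1$ if $h\equiv i+1\pmod t$, and by $\pi(h)=h+p$ otherwise. Since $\ell_{i+p}\le\ell_{i+p+1}\le\ell'_i\le\ell'_{i+1}$, we still have
$$u_{t,p}(x)=\sum_{h=1}^tx\bigl((\ell_{\pi(h)},\ell'_h]\bigr).$$
Modulo $t$, the permutation $\pi$ is the product of a $t$-cycle and a transposition. So it has two cycles, of lengths $t_1+t_2=t$. The displacements $\pi(h)-h$ are positive, and along these cycles they add up to $p_1t$ and $p_2t$ for positive integers $p_1,p_2$ with $p_1+p_2=p$.

The sequences $(\ell_{\pi^g(h)})_{g\in\Z}$, with one $h$ from each cycle, are chains of types $(t_1,p_1)$ and $(t_2,p_2)$. As $\rho(\ell_h)\le\ell'_h$, their costs add up to at most $u_{t,p}(x)$. Neither $t_1/p_1$ nor $t_2/p_2$ lies in $I(x)$, because $p_1,p_2<p$. By Lemma~\ref{chain},
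$$u_{t,p}(x)\ge\mu(t_1-\beta p_1)+\mu(t_2-\beta p_2)=\mu(t-\beta p).$$
This contradicts $t/p\in I(x)$ and proves \eqref{nocross}.

Now let $A=C_n^k$, so that $\rho(v)=v+k$. Take a chain $(v_h)$ of type $(t,p)$ and cost $u_{t,p}(x)$. Since $t/p>\beta\ge n/k$, we have $tk>pn$. Hence
\begin{equation}\label{tight}
v'_h:=\min_{g\le h}\{v_g+(h-g)k\}
\end{equation}
is attained for some $g>h-t$ and defines a chain of the same type. It satisfies $v'_h\le v_h$ and $v'_{h+1}=\min\{v_{h+1},v'_h+k\}$. Thus $(v'_{h+1},v'_h+k]\subseteq(v_{h+1},v_h+k]$, and the family $F$ of the rows $(v'_h,v'_h+k]$, $0\le h<t$, attains $u_{t,p}(x)$.

For this family, \eqref{tel} holds with equality and its last sum has nonnegative terms. So $d_F\ge p$. At the column $\ell_i+k+1$, this says that $(\ell_i,\ell_i+k]$ contains at least $p$ of the left ends $\ell_h$. Together with \eqref{nocross}, we get $\ell_{i+p}\le\ell_i+k<\ell_{i+p+1}$. Hence the $\ell_i$ are distinct and satisfy \eqref{minor}. Finally, $p\le t-2$ because $\beta\ge2$. So the $\ell_i$ define a minor $C_t^p$ with $\chi^W=\omega(F,p)$.
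\end{proof}

Combining Theorem~\ref{crit}(i), Remark~\ref{simple}(a) and Lemmas~\ref{box} and~\ref{struct}, we obtain the first closure of every circular matrix.

\begin{corollary}\label{circular}
For a circular matrix $A$, the polytope $Q'(A)$ is described by the boolean constraints, the rank constraint, and the inequalities \eqref{R} with $p\ge2$, $d_F\le p+1$ and $|F|\equiv\pm1\pmod p$.
\end{corollary}

We can now prove the main result.

\begin{theorem}\label{main}
The polytope $Q'(C_n^k)$ is described by the boolean constraints, the rank constraint if $k$ does not divide $n$, and the following generalized minor inequalities.
\begin{enumerate}
\item[(I)] For each minor $C_{n'}^{k'}$ with $n'\equiv1\pmod{k'}$ and $\floor{n'/k'}\ge n/k$,
$$2\sum_{j\in W}x_j+\sum_{j\notin W}x_j\ge\ceil{\frac{n'}{k'}}.$$
\item[(II)] For each minor $C_{n'}^{k'}$ with $k'\ge3$, $n'\equiv-1\pmod{k'}$ and $\floor{n'/k'}>n/k$,
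$$k'\sum_{j\in W}x_j+(k'-1)\sum_{j\notin W}x_j\ge(k'-1)\ceil{\frac{n'}{k'}}.$$
\end{enumerate}
Every non-boolean inequality in this list defines a facet of $Q^*(C_n^k)$, and hence of $Q'(C_n^k)$.
\end{theorem}

\begin{proof}
The listed inequalities are valid for $Q'(C_n^k)$. If $k$ divides $n$, the rank constraint follows from the boolean ones. Let $x\in P\setminus P'$ satisfy the rank constraint. By Theorem~\ref{crit}(i) and Remark~\ref{simple}, some simplest fraction $t/p\in I(x)$ is near-integral, and we may take $t\equiv1\pmod p$ if $\beta=n/k$. The minor given by Lemma~\ref{struct} yields a violated inequality of type (I) or (II). With Lemma~\ref{box}, this proves that the list is complete.

The same argument with Theorem~\ref{crit}(ii) gives a description $\Sigma$ of $P^*$, as in \cite{BNTT,Tor}. It consists of the constraints of $P$, the rank constraint, and the inequalities \eqref{R} of the minors $C_t^p$ with $\gcd(t,p)=1$ and $\floor{t/p}\ge n/k$, where $t\equiv1\pmod p$ is required if $\floor{t/p}=n/k$.

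Consider an inequality of type (I) or (II), with sets $B,W$ and with $(n',k')=(t,p)$. Write $t=\beta p+a$ with $0<a<p$, and let $\bar a=p-a$. By Farkas' lemma, its slack is a nonnegative constant plus a nonnegative combination of the slacks of facet-defining members of $\Sigma$. Let $\eta_0$ be the multiplier of the rank constraint. Let $\eta_l>0$, $l\ge1$, be the multipliers of the minor inequalities that occur, and denote their data by $W_l,t_l,p_l,\beta_l,a_l,\bar a_l$. We show that one of them is the given inequality.

For $\zeta\ge n/k$, define $y(\zeta)\in P$ with $\one^Ty(\zeta)=\zeta$ as follows. If $\zeta\le t/p$, take it on the segment from $\one/k$ to $\chi^B/p$. Otherwise, take a multiple of $\chi^B$. Since $|W|=tk-pn$ and $W\cap B=\emptyset$, the entries of $y(\zeta)$ in $W$ add up to $(t-p\zeta)^+$. The given inequality therefore has slack exactly $f_{t,p}(\zeta)$ at $y(\zeta)$. By \eqref{slack},
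\begin{equation}\label{far}
f_{t,p}(\zeta)\ge\eta_0\bigl(\zeta-\ceil{n/k}\bigr)+\sum_{l\ge1}\eta_lf_{t_l,p_l}(\zeta)\qquad\text{for all }\zeta\ge n/k.
\end{equation}
At $\zeta=\beta$ and $\zeta=\beta+1$, the left side vanishes and all terms on the right are nonnegative. Hence $\eta_0=0$ and $\beta_l=\beta$ for every $l$. At $\zeta=\beta+2$, we get $\sum_l\eta_la_l\le a$. At $\zeta=t/p$, we then get
$$a\bar a\le\sum_l\eta_l\min\{a\bar a_l,\ \bar aa_l\}\le\bar a\sum_l\eta_la_l\le a\bar a.$$
Thus $\sum_l\eta_la_l=a$, so the sum is not empty, and $\bar aa_l\le a\bar a_l$ for every $l$.

If $\beta>n/k$, then \eqref{far} at $\zeta=n/k$ gives $\sum_l\eta_l\bar a_l\le\bar a$. The symmetric argument yields $a\bar a_l\le\bar aa_l$. By coprimality, $(t_l,p_l)=(t,p)$. If $\beta=n/k$, then $a_l=a=1$ and $|W_l|=|W|=k$. In both cases, $a_l=a$ and $|W_l|=|W|$.

All members of $\Sigma$ have nonnegative coefficients, so
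$$\chi^W+a\one\ge\sum_l\eta_l(\chi^{W_l}+a_l\one)=\sum_l\eta_l\chi^{W_l}+a\one.$$
Hence $W_l\subseteq W$, and so $W_l=W$. The given inequality thus defines a facet of $P^*$. Its coefficients are positive, so by Lemma~\ref{box} this facet lies in $Q^*(C_n^k)$ and is a facet of that polytope too. For the rank constraint, see \cite{Sa}.
\end{proof}

For instance, the facet found in \cite{TT} from a minor $C_{47}^3$ of $C_{59}^4$ is of type (II). We can also say exactly when the system of Theorem~\ref{main} describes the integer hull.

\begin{corollary}\label{rankone}
$Q'(C_n^k)=Q^*(C_n^k)$ if and only if $6n<(k+1)(5\floor{n/k}+7)$.
\end{corollary}

\begin{proof}
By Lemma~\ref{box}, we may compare $P'$ with $P^*$. Put $\beta_0:=\floor{n/k}+1\ge2$. The stated condition reads $6n<(k+1)(5\beta_0+2)$.

Let $x\in P'\setminus P^*$, and let $t/p$ be simplest in $I(x)$. By Theorem~\ref{crit} and Remark~\ref{simple}(b), this fraction is not near-integral and $\beta\ge\beta_0$. So $p\ge5$ and $t\ge\beta_0p+2$. Lemma~\ref{struct} gives a minor $C_t^p$. Summing $b_{i+p+1}-b_i\ge k+1$ over $1\le i\le t$ yields $(p+1)n\ge t(k+1)$. Therefore
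$$\frac n{k+1}\ge\frac{\beta_0p+2}{p+1}\ge\frac{5\beta_0+2}6,$$
and the condition fails.

Conversely, let $t:=5\beta_0+2$ and suppose that $6n\ge(k+1)t$. As $5n<kt$, the integers $b_i:=\floor{in/t}$ satisfy \eqref{minor} with $p=5$. Let $B$ and $W$ be the sets of this minor, and fix $j\in B$. Put $\varepsilon:=\beta_0-n/k>0$, $\nu:=1/(15\varepsilon+5)$ and
$$x:=\nu\,\frac{\one}k+(1-\nu)\frac{\chi^B}5+\eta e^j\in P,$$
where $\eta>0$ is chosen so that $z=\beta_0+4/5$. Then $\mu=1/5$. By \eqref{weak},
$$U(\beta_0+\vartheta)\ge\nu(\varepsilon+\vartheta)+(1-\nu)(\vartheta-2/5)^+\qquad(0<\vartheta<1).$$
The right side is at least $\vartheta/5$ when $\vartheta\le1/3$ or $\vartheta\ge1/2$. Hence $x\in P'$ by Theorem~\ref{crit}(i). On the other hand, $x(W)=\nu(5\varepsilon+2)<2/5$, so $x$ violates \eqref{R} for this minor. Thus $x\notin P^*$.
\end{proof}

In particular, one round of cuts suffices for all $n$ when $k\le5$. It does not suffice for $C_{119}^6$ or $C_{54}^{11}$.

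\section{A separation algorithm for the first closure}\label{sep}

The algorithm of \cite{TT} handles the minors with $k'=k-1$. It uses $O(n^3)$ operations for each value of $r$ and each residue of $|W|$ modulo $k-1$. Theorem~\ref{dec} lets us treat all minors together.

\begin{theorem}\label{alg}
Given a circular matrix $A$ and a rational point $x$, one can use $O(n^2)$ arithmetic operations to decide whether $x\in Q'(A)$ and, if not, to find a violated inequality from Corollary~\ref{circular}. For $A=C_n^k$, the inequality found belongs to the list in Theorem~\ref{main}.
\end{theorem}

\begin{proof}
The matrix has at most $n$ rows, so we can compute $\rho$ and check the boolean constraints within the bound. To obtain $\tau^*$, apply the first step in the proof of Theorem~\ref{dec} to the vector $\one$. It yields a point $\chi^B/\bar p\in P$ and, by the case $\Delta=0$, a family of $\bar t$ rows with $d_F\le\bar p$. Hence $\tau^*=\bar t/\bar p$, and we can check the rank constraint.

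If $x$ passes these tests, compute its decomposition. The piecewise linear function $U(\theta)-\mu(\theta-\beta)$ is nonnegative at $\beta$ and $\beta+1$. So if $I(x)$ is not empty, it contains a breakpoint $z_i=|B_i|/\bar p_i$ of $U$. A simplest fraction $t/p$ then satisfies
$$p\le\bar p_i\le n,\qquad t<(\beta+1)p\le2\beta\bar p_i<2|B_i|\le2n.$$

For $p=2,\dots,n$ in turn, test whether $\beta+1/p$ lies in $I(x)$, and then whether $\beta+1-1/p$ does. Each test takes $O(n)$ operations. If all tests fail, then $x\in Q'(A)$ by Remark~\ref{simple}(a) and Theorem~\ref{crit}(i).

Otherwise, the first fraction $t/p$ found is simplest, and it has $t\equiv1\pmod p$ if $\beta=\tau^*$. Compute a chain of type $(t,p)$ and cost $u_{t,p}(x)$ by Theorem~\ref{dec}. In the circulant case, modify it by \eqref{tight}. Both steps take $O(n^2)$ operations, since $t<2n$. By Lemma~\ref{struct} and its proof, the family of this chain gives the required inequality.
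\end{proof}

Thus, for a point satisfying the boolean and rank constraints of $C_n^k$, the algorithm either finds a violated generalized minor inequality or certifies that there is none.

\section{Higher closures}\label{higher}

Whether $x$ lies in $P'$ depends only on $\tau^*$, on $z$ and on the numbers $\nu_i,z_i$. We now show that this remains true in every round.

Fix $\tau\ge1$. A \emph{profile} $\Pi$ consists of a number $z$ and finitely many pairs $(\nu_i,z_i)$ such that
$$\nu_i>0,\qquad z_i\ge\tau,\qquad \sum_i\nu_i\ge1,\qquad \sum_i\nu_iz_i\le z.$$
A \emph{pattern} $T$ consists of an integer $r\ge0$ and finitely many pairs of integers $t_l\ge1$, $p_l\ge0$. We put
$$\langle T,\Pi\rangle:=rz+\sum_l\sum_i\nu_i(t_l-p_lz_i)^+.$$
Let $\mathcal M_0$ be the set of all profiles. For $s\ge1$, define
\begin{align*}
\gamma_s(T)&:=\ceil{\inf\{\langle T,\Pi\rangle:\Pi\in\mathcal M_{s-1}\}},\\
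\mathcal M_s&:=\{\Pi\in\mathcal M_{s-1}:\langle T,\Pi\rangle\ge\gamma_s(T)\text{ for all patterns }T\}.
\end{align*}
These sets are nonempty, since they contain all profiles with integral data. The recursion involves no matrix and depends only on $\tau$.

For $\tau=\tau^*$, the decomposition of a point $x\in P$ gives a profile $\Pi(x)$, because $\sum_i\nu_i=u_{1,0}(x)\ge1$. By Theorem~\ref{dec},
\begin{equation}\label{pair}
\langle T,\Pi(x)\rangle=r\one^Tx+\sum_lu_{t_l,p_l}(x).
\end{equation}

\begin{theorem}\label{all}
Let $A$ be circular and $\tau=\tau^*$. For every $s\ge0$, a point $x\in Q(A)$ lies in $Q^{(s)}(A)$ if and only if $\Pi(x)\in\mathcal M_s$. For $s\ge1$, the polytope $Q^{(s)}(A)$ is described by the boolean constraints and the inequalities
\begin{equation}\label{sum}
r\one^Tx+\sum_l\omega(F_l,p_l)^Tx\ge\gamma_s(T),
\end{equation}
where $T$ ranges over all patterns and each $F_l$ over all families of $t_l$ rows.
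\end{theorem}

\begin{proof}
By Lemma~\ref{box}, it suffices to prove the statements for $P$. The case $s=0$ is trivial, so assume the first statement for $s-1$.

By \eqref{pair}, the left side of \eqref{sum} is bounded below on $P^{(s-1)}$ by the infimum in the definition of $\gamma_s(T)$. Its coefficients are integers, so \eqref{sum} is valid for $P^{(s)}$. Choosing optimal families, we see that $x\in P^{(s)}$ implies $\Pi(x)\in\mathcal M_s$. In turn, $\Pi(x)\in\mathcal M_s$ implies that $x$ satisfies all inequalities \eqref{sum}.

It remains to show that a point $x\in P$ satisfying all of \eqref{sum} lies in $P^{(s)}$. Let $c\in\Z^n_+$ have minimum $\delta$ over $P^{(s-1)}$, and let $T_c$ be the pattern given by \eqref{gc}. Take any profile $\Pi=(z,(\nu_i,z_i)_i)\in\mathcal M_{s-1}$. Choose $y^i\in P$ attaining $g_c(z_i)$ and an index $j$ with $c_j=r_0$. Set
$$y:=\sum_i\nu_iy^i+\Bigl(z-\sum_i\nu_iz_i\Bigr)e^j.$$
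Then $y\in P$, $\one^Ty=z$ and $c^Ty=\langle T_c,\Pi\rangle$. By \eqref{weak} and \eqref{pair}, we have $\langle T,\Pi(y)\rangle\ge\langle T,\Pi\rangle$ for every pattern $T$. Hence $\Pi(y)\in\mathcal M_{s-1}$, and $y\in P^{(s-1)}$ by induction. It follows that $\delta\le\langle T_c,\Pi\rangle$.

As $\Pi$ was arbitrary, $\ceil\delta\le\gamma_s(T_c)$. Corollary~\ref{dom} now gives
$$c^Tx\ge\langle T_c,\Pi(x)\rangle\ge\gamma_s(T_c)\ge\ceil\delta.$$
So $x$ satisfies every cut for $P^{(s-1)}$.
\end{proof}

\section{Conclusions}\label{concl}

The conjecture of \cite{TT} holds, and only two values of $r$ are needed in \eqref{gm}. The non-boolean facets of $Q'(C_n^k)$ are the inequalities listed in Theorem~\ref{main}, and all of them are already facets of the integer hull. The first closure of any circular matrix can be separated with a quadratic number of operations.

For $s\ge2$, Theorem~\ref{all} gives the form of the inequalities, but their right-hand sides are defined only by a recursion. We have neither a closed formula for $\gamma_s$ nor a polynomial separation algorithm for these closures. Both questions can now be studied on profiles alone. It would also be interesting to know whether Theorem~\ref{dec} has a packing counterpart. One could then ask whether the first closure of the clique relaxation of a circular interval graph is given by the clique family inequalities with remainder $1$ or $p-1$.

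\end{document}
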